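# Efficiency in every dimension and the limit of adaptation to an unknown covariance in the growth curve model

Claude

*Autonomous unpublished manuscript*

Consider the growth curve model $Y=X\Theta Z'+\mathcal E$ with $n$ subjects, $p$ occasions and normal errors of unknown covariance $I_n\otimes\Sigma$. Estimators of $\gamma=C\Theta D'$ are compared with an oracle who is told $\Sigma$ up to a rotation fixing $Z$ and who may use any estimator. Suppose that ordinary least squares has bounded inefficiency, and let $\kappa$ bound the truncated condition number in (4). For every $p$, the risk of the estimator $\tilde\gamma$ defined in (5) exceeds that of the oracle by a relative amount of order at most $(\log(n\kappa)/\sqrt n)^{1/6}$. The scale $\sqrt n$ is exact: some estimator matches the oracle uniformly if and only if $\min(p/n,\ \log\kappa/\sqrt n)\to0$. The estimator is also asymptotically normal after studentization, with no restriction on $p$.

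## 1. Introduction

We work with the model of Potthoff and Roy [19],

$$Y=X\Theta Z'+\mathcal E. \tag{1}$$

Here $X$ ($n\times m$) and $Z$ ($p\times q$, $p>q$) are known and have full column rank. The rows of $\mathcal E$ are independent and identically distributed, with mean zero and unknown positive definite covariance $\Sigma$. The target is $\gamma=C\Theta D'$ for given non-zero $C$ and $D$. Put $k=p-q$.

For fixed $p$, Hu and Yan [10] showed that two-stage generalized least squares has the same limit law as the Gauss–Markov estimator, so that ignorance of $\Sigma$ is asymptotically free. This fails when $p$ is comparable to $n$. Under normality, the two-stage estimator is Khatri's [11] maximum likelihood estimator, and its covariance is $(n-m-1)/(n-m-k-1)$ times the Gauss–Markov covariance (Rao [20], Grizzle and Allen [8]). For $p>n-m$ it does not exist. How much of the sample covariance one should use has been discussed since [19, 20].

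Earlier answers either improve on a given estimator or optimize within a given family. Kubokawa, Saleh and Morita [12] improved on maximum likelihood by shrinkage. Ledoit and Péché [15] found the best shrinkage of sample eigenvalues, and Bodnar, Parolya and Thorsén [1] optimized a two-parameter family of minimum variance weights. In the related problem of random-design regression, Dicker obtained the best linearly equivariant predictor [4] and the minimax risk for isotropic covariates [5]. Optimal spectral filters were studied by Lecoiu, Mukherjee and Sur [13] for spiked covariances. Lu, Goodhill and Hu [17] and Stark, Köstenberger and Dörnemann [21] treated general spectra. These last three papers compare spectral filters with one another. To our knowledge, it has not been determined for which covariance matrices one procedure can compete with all estimators.

We answer this question for normal errors. For an estimator $\delta$, let

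$$\mathcal R(\delta;\Sigma)=\sup_\Theta\mathbb E\|\delta-\gamma\|_F^2,\qquad 
\mathcal R^*(\Sigma)=\inf_\delta\ \sup_{O}\ \mathcal R(\delta;O\Sigma O'), \tag{2}$$

where $O$ ranges over the orthogonal matrices with $OZ=Z$. Thus $\mathcal R^*(\Sigma)$ is the risk of an oracle who knows everything about $\Sigma$ except its orientation in the orthogonal complement of $Z$. It is a lower bound for generalized least squares based on any rotation-equivariant covariance estimate, even one tuned with the true $\Sigma$. Comparison with an oracle who knows the parameter up to a symmetry is familiar from compound decision theory; see Orlitsky and Suresh [18].

Theorem 4.4 shows that an explicit estimator attains $\mathcal R^*(\Sigma)$ up to a finite-sample error that does not involve $p$. It needs no limiting spectrum and allows condition numbers as large as $\exp\{o(\sqrt n)\}$. Theorem 5.2 shows that no estimator can go further unless $p=o(n)$. The first theorem rests on a deterministic property of rotation-invariant convex functions. The second rests on localization of sample eigenvectors.

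Section 2 defines the estimator, and Section 3 gives its covariance and limit law. Efficiency is proved in Section 4 and the converse in Section 5.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the Loewner order. Put $A=X(X'X)^{-1/2}$. We use one of two assumptions.

- **(N)** The errors are normal.
- **(S)** The rows of $\mathcal E$ have a density symmetric about the origin, and every row of $A$ has squared norm at most $c_0/n$.

The letter $c$ denotes constants depending only on $m$, $q$, $c_0$ and the bound $\nu$ introduced below, and $n$ is taken larger than such a constant. For a random matrix, $\xi=\mathcal O(a)$ means that $(\mathbb E\|\xi\|^r)^{1/r}\le c_ra$ for every fixed $r$ and all large $n$.

Let the columns of $Z_\perp$ be an orthonormal basis of the orthogonal complement of $Z$, and set

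$$Y_1=YZ(Z'Z)^{-1}=X\Theta+E,\qquad W=YZ_\perp=\mathcal EZ_\perp,\qquad K=WW'.$$

The matrix $K$ does not depend on the basis. In proofs we choose the basis so that $V=Z_\perp'\Sigma Z_\perp$ is diagonal, with entries $s_1\ge\dots\ge s_k$. The rotations in (2) multiply $W$ on the right by an orthogonal matrix and leave $(Y_1,K)$ unchanged.

Let $\Omega_1$ be the covariance of a row of $E$, and let $\Omega=(Z'\Sigma^{-1}Z)^{-1}$. Ordinary least squares has covariance $(X'X)^{-1}\otimes\Omega_1$, and the Gauss–Markov estimator has covariance $(X'X)^{-1}\otimes\Omega$. Under (N),

$$W=GV^{1/2},\qquad E=\mu+U,\qquad \mu=WB, \tag{3}$$

where $B$ is a fixed matrix, $G$ has independent standard normal entries, and $U$ is independent of $G$ with independent $\mathcal N(0,\Omega)$ rows. Every triple $(V,B,\Omega)$ with $V$ and $\Omega$ positive definite arises from some $\Sigma$. The Gauss–Markov estimator is minimax when $\Sigma$ is known, so

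$$\mathcal R^*(\Sigma)\ge\mathcal R_0(\Sigma):=\operatorname{tr}(C(X'X)^{-1}C')\operatorname{tr}(D\Omega D').$$

Define

$$\nu(\Sigma)=\lambda_{\max}(\Omega^{-1}\Omega_1),\qquad \kappa(\Sigma)=\frac{s_1}{s_{\min(k,8n)}},\qquad \Lambda=\log(n\kappa(\Sigma)). \tag{4}$$

The first quantity is the inefficiency of ordinary least squares. The second is at most the condition number of $\Sigma$, and it ignores all eigenvalues of $V$ after the first $8n$.

We now construct the estimator. Fix an integer $1\le M\le\sqrt n$ and put $\eta=M^{-1/3}$. Order an orthonormal eigenbasis of $K$ by eigenvalue, choosing it uniformly at random within multiple eigenspaces. Cut the list into consecutive groups of fixed sizes $n_l\in[M,2M]$, and let $\Pi_l$ be the projection onto the $l$th group. For an $n\times q$ matrix $F$ of rank $q$, put

$$S_l(F)=\frac{F'\Pi_lF}{n_l}+\eta\frac{F'F}{n},\qquad \Psi(F)=\Big(\sum_l\frac{n_l}{n}S_l(F)^{-1}\Big)^{-1},$$

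$$R(F)=\sum_l\Pi_lF\,S_l(F)^{-1}\Psi(F).$$

With the residual matrix $\hat E=(I-AA')Y_1$, define

$$\tilde\Theta=(X'X)^{-1}X'\big(Y_1+R(\hat E)\big),\qquad\tilde\gamma=C\tilde\Theta D'. \tag{5}$$

This is one step of weighted least squares, in which each group of eigenvectors is weighted by its own inverse residual covariance. It combines Cochran's [2] weighting by estimated variances with the blocking used by Goldenshluger and Tsybakov [7].

Since $F'\Pi_lF\preceq n_lS_l(F)$, and since the harmonic mean of positive definite matrices is at most their arithmetic mean,

$$R(F)'R(F)/n\preceq\Psi(F)\preceq(1+\eta)F'F/n. \tag{6}$$

Also $R(FT)=R(F)T$ for invertible $T$. By changing $C$ and $D$, we may therefore assume in proofs that $X=A$ and $\Omega=I$.

**Lemma 2.1.** *Under (N) or (S), $\tilde\gamma$ is unbiased and has finite variance.*

**Proof.** By (6), $\|(X'X)^{1/2}(\tilde\Theta-\Theta)\|\le3\|E\|$. Changing the sign of $\mathcal E$ preserves $K$ and changes the sign of $\tilde\Theta-\Theta$. □

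We shall use three standard facts.

**(F1)** The singular values of an $n\times k$ standard normal matrix $G$ lie between $|\sqrt n-\sqrt k|-x$ and $\sqrt n+\sqrt k+x$ with probability at least $1-2e^{-x^2/2}$. If $4n\le k\le8n$, then $(GG')^{-1}=\mathcal O(1/n)$ ([9], Proposition 10.4).

**(F2)** By Bernstein's inequality and a net argument [22], with probability at least $1-2e^{-x}$,
$$\|GVG'-(\operatorname{tr}V)I\|\le c\big(\sqrt{n+x}\,\|V\|_F+(n+x)\|V\|\big).$$

**(F3)** Let $Q$ be uniform on the orthogonal group under (N), and on the signed permutation matrices under (S). For a fixed vector $v$, the entries of $A'Qv$ are sub-Gaussian with variance proxy $c\|v\|^2/n$. For a fixed symmetric $N$,
$$A'QNQ'A=(\operatorname{tr}N/n)I+\mathcal O(\|N\|/\sqrt n).$$
These follow from concentration on the sphere and on the symmetric group [16], and from the Hoeffding and Hanson–Wright inequalities [22].

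## 3. Covariance and asymptotic normality

Write $S=E'E/n$, $S_l=S_l(E)$, $\Psi=\Psi(E)$ and $R=R(E)$. Hats denote the same quantities computed from $\hat E$.

**Lemma 3.1.** *Under (N) or (S), conditionally on $S$,*
$$\big[(X'X)^{1/2}(\tilde\Theta-\Theta)-A'R\big]S^{-1/2}=\mathcal O(\eta),\qquad S^{-1/2}(\hat\Psi-\Psi)S^{-1/2}=\mathcal O(\eta).$$

**Proof.** For $Q$ as in (F3), the pair $(QE,(Q\Pi_lQ')_l)$ has the law of $(E,(\Pi_l)_l)$. We may thus fix $E$ and the $\Pi_l$, and replace $A$ by the random matrix $Q'A$, which we still call $A$. By equivariance, take $S=I$.

Put $\xi=A'E=\mathcal O(1)$, so that $\hat E=E-A\xi$ and $(X'X)^{1/2}(\tilde\Theta-\Theta)=\xi+A'\hat R$. The event $\|\xi\|^2>n/2$ has exponentially small probability, and by (6) both expressions in the lemma are always bounded by $c\sqrt n$. We may discard this event. Then $\|S_l^{-1}\|\le1/\eta$ and $\|\hat S_l^{-1}\|\le2/\eta$.

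Let $z_l=\|A'\Pi_lE\|+\|A'\Pi_lA\|\,\|\xi\|$, which bounds $\|A'\Pi_l\hat E\|$. We have $\sum_l\|\Pi_lE\|_F^2=nq$ and $\sum_l\|A'\Pi_lA\|^2\le m$. Hence (F3) gives $\sum z_l^2=\mathcal O(1)$, and so $\sum z_l=\mathcal O(\sqrt{n/M})$. From

$$S_l-\hat S_l=(\xi'A'\Pi_lE+\hat E'\Pi_lA\xi)/n_l+\eta\,\xi'\xi/n$$

we obtain $\|\hat S_l^{-1}-S_l^{-1}\|\le2\eta^{-2}(2\|\xi\|z_l/n_l+\|\xi\|^2/n)$. As $\eta^{-2}/M=\eta$, it follows that

$$\sum_lz_l\|\hat S_l^{-1}-S_l^{-1}\|=\mathcal O(\eta),\qquad\hat\Psi^{-1}-\Psi^{-1}=\mathcal O(\eta).$$

Since $\Psi,\hat\Psi\preceq2I$, this proves the second assertion.

Now apply (F3) to the matrices $N=\sum_l(S_l^{-1})_{ab}\Pi_l$. Because $\eta^{-1}n^{-1/2}\le\eta$, we get $\sum_lA'\Pi_lA\,\xi S_l^{-1}=\xi\Psi^{-1}+\mathcal O(\eta)$. Therefore

$$\sum_lA'\Pi_l\hat E\hat S_l^{-1}=(A'R-\xi)\Psi^{-1}+\mathcal O(\eta).$$

Multiply by $\hat\Psi$, and use $\Psi^{-1}\hat\Psi=I+\mathcal O(\eta)$ and $A'R=\mathcal O(1)$. This gives $A'\hat R=A'R-\xi+\mathcal O(\eta)$. □

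Let $P$ be the projection onto the span of the columns of all the matrices $\Pi_lE$. It commutes with each $\Pi_l$.

**Lemma 3.2.** *Assume (N), $\Omega=I$ and $\nu(\Sigma)\le\nu$. For each $l$, $E'\Pi_lE\succeq n_lI/2$ with probability at least $1-c/M$. Moreover, $U'PU/n\preceq\Psi^{-1}+\mathcal O(\eta)I$.*

**Proof.** Put $\Phi_l=I+\mu'\Pi_l\mu/n_l$ and
$$e_l=\|U'\Pi_lU/n_l-I\|+2\|\Phi_l^{-1/2}\mu'\Pi_lU\|/n_l.$$
Since $U$ is independent of $(\mu,\Pi_l)$, we have $e_l=\mathcal O(M^{-1/2})$. Expanding $E=\mu+U$ gives

$$\big\|\Phi_l^{-1/2}E'\Pi_lE\,\Phi_l^{-1/2}/n_l-I\big\|\le e_l,\qquad\big\|\Phi_l^{-1/2}E'\Pi_lU/n_l-\Phi_l^{-1/2}\big\|\le e_l.$$

The first assertion follows. The two bounds also give $U'\Pi_lPU/n_l\preceq\Phi_l^{-1}+ce_lI$ when $e_l\le1/2$. When $e_l>1/2$, the same inequality follows from $U'\Pi_lU/n_l\preceq(1+e_l)I$.

Finally, $S_l\preceq(1+e_l+\eta\|S\|)\Phi_l$, so $\Phi_l^{-1}\preceq S_l^{-1}+(e_l+\eta\|S\|)I$. Sum over $l$ with weights $n_l/n$ and use $S=\mathcal O(1)$. □

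**Theorem 3.3.** *(a) Under (N) or (S), for every $p$ and $\Sigma$,*
$$\operatorname{Cov}(\tilde\Theta)\preceq(X'X)^{-1}\otimes(\mathbb E\Psi+c\eta\,\Omega_1).$$
*In particular, this is at most $1+c\eta$ times the covariance of ordinary least squares.*

*(b) Assume (N), $\nu(\Sigma)\le\nu$ and $M\to\infty$, with $p$ and $\Sigma$ depending arbitrarily on $n$. Let $C$ and $D$ have full row rank, and let $F_n'F_n=D\hat\Psi D'$ be the Cholesky factorization. Then $(C(X'X)^{-1}C')^{-1/2}(\tilde\gamma-\gamma)F_n^{-1}$ converges in distribution to a matrix of independent standard normal variables.*

**Proof.** (a) The law of $R$ is invariant under signed permutations of its rows. Hence $A'R$ has covariance $I_m\otimes\mathbb E(R'R/n)$. Apply (6), Lemma 3.1 and the Cauchy–Schwarz inequality.

(b) Take $X=A$ and $\Omega=I$. Direct calculation gives
$$R'R/n=\Psi-\Psi\Big(\sum_l\frac{n_l}{n}\,\eta S_l^{-1}SS_l^{-1}\Big)\Psi.$$
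By Lemma 3.2, $\|S_l^{-1}\|\le2$ except for groups of expected total weight at most $c\eta^3$. For the exceptional groups, use $\eta S_l^{-1}SS_l^{-1}\preceq S_l^{-1}\preceq(\eta S)^{-1}$. It follows that $\Psi^{-1}$ is bounded in probability and that $R'R/n-\Psi\to0$ in probability. By Lemma 3.1, the same holds for $\hat\Psi$.

Let $F'F=DR'RD'/n$ be the Cholesky factorization. Then $FF_n^{-1}\to I$ in probability, since it is triangular with positive diagonal and asymptotically orthogonal. The matrix $RD'F^{-1}/\sqrt n$ has orthonormal columns and a rotation-invariant law. Therefore $(CC')^{-1/2}CA'RD'F^{-1}$ is asymptotically standard normal, and Lemma 3.1 finishes the proof. □

## 4. Efficiency

In this section we assume (N), $\Omega=I$ and $\nu(\Sigma)\le\nu$. Let

$$\hat U=\mathbb E(U\mid E,K).$$

If the rotation in (2) is uniformly distributed, then $-\hat U$ is the gradient in $E$ of the log density of the errors. So $\hat U$ determines the oracle's score for $\Theta$. We shall show that, on each group, it is nearly a linear combination of the columns of $E$.

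The gradient of a convex spectral function is ordered in the same way as its argument (Lewis [14]). The next lemma is a quantitative version of this fact for functions that also depend on a few vectors.

**Lemma 4.1.** *Let $h(z,T)$, with $z\in\mathbb R^{N\times q}$ and $T$ symmetric of order $N$, be $C^2$ near $(y,T_0)$. Suppose that $h(Qy,QT_0Q')=h(y,T_0)$ for orthogonal $Q$ near $I$. Suppose that, at $(y,T_0)$, the Hessian is non-negative and the gradient is $(b,\Gamma)$ with $\|\Gamma\|\le g$.*

*Let $T_0$ be diagonal with ordered entries in $[1,2]$. Take any disjoint blocks of consecutive indices whose row submatrices satisfy $\|b_l\|\,\|y_l\|\le\phi$. Then*
$$\sum_l\|b_ly_l'-y_lb_l'\|\le7\sqrt{g\phi}+3\phi.$$

**Proof.** For antisymmetric $\Xi$, the function $t\mapsto h(e^{t\Xi}y,e^{t\Xi}T_0e^{-t\Xi})$ is constant. Its first derivative gives $by'-yb'=2(T_0\Gamma-\Gamma T_0)$. Let $T_l$ and $\Gamma_l$ be the diagonal blocks, and let $d_l$ and $o_l$ be the diameters of their spectra. Subtracting multiples of $I$ inside the commutator, we obtain

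$$\|b_ly_l'-y_lb_l'\|\le d_lo_l. \tag{7}$$

The second derivative, together with the sign of the Hessian, gives
$$\langle b,\Xi^2y\rangle+\langle\Gamma,\Xi^2T_0-2\Xi T_0\Xi+T_0\Xi^2\rangle\le0.$$
Let $v$ and $w$ be unit eigenvectors of two different blocks $\Gamma_l$, extended by zero, with eigenvalues $\gamma_v$ and $\gamma_w$. Put $t_v=v'T_0v$, $t_w=w'T_0w$ and $\Xi=vw'-wv'$. Then
$$\Xi^2=-vv'-ww',\qquad\Xi T_0\Xi=-t_wvv'-t_vww'.$$
Since $T_0v$ is supported in the block of $v$, we have $v'\Gamma T_0v=\gamma_vt_v$, and likewise for $w$. The inequality therefore yields

$$(t_v-t_w)(\gamma_v-\gamma_w)\ge-\phi. \tag{8}$$

Partition $[1,2]$ into $J$ windows of length $1/J$. At most $J$ blocks meet more than one window, and each contributes at most $2\phi$ to the sum.

For a window $j$ that contains a block, let $\gamma_j^-$ and $\gamma_j^+$ be the extreme eigenvalues of the $\Gamma_l$ over the blocks it contains. By (8), $\gamma_j^+\le\gamma_{j'}^-+J\phi$ whenever $j'\ge j+2$. Telescoping separately over even and odd windows gives
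$$\sum_j(\gamma_j^+-\gamma_j^-)\le4g+J^2\phi.$$
Within one window the $d_l$ sum to at most $1/J$. By (7), the whole sum is at most $4g/J+3J\phi$. Take $J=\lceil\sqrt{g/\phi}\,\rceil$. □

Next we show that the log density is convex up to a correction of order $n$, however large $p$ is.

**Lemma 4.2.** *There are a number $\lambda_0$, a function $\ell$ with $\ell(Qz,QNQ')=\ell(z,N)$ for orthogonal $Q$, and a positive function $\tau$ of $(E,K)$ with $\mathbb E\tau\le cn$, such that the following hold for $\tilde K=K-\lambda_0I$.*

*(a) With probability at least $1-c/n$, the eigenvalues of $\tilde K$ on the range of $K$ are covered by $c\Lambda$ intervals of the form $[2^j,2^{j+1})$.*

*(b) Almost surely, $f(z,T)=\ell(z,T\tilde KT')$ is $C^2$ near $(E,I)$. For all $z\in\mathbb R^{n\times q}$ and $\Delta\in\mathbb R^{n\times n}$, the function $\varphi(t)=f(E+tz,I+t\Delta)$ satisfies*
$$|\varphi'(0)+\langle\hat U,z\rangle|\le\tau\|\Delta\|_*,\qquad\varphi''(0)\ge-2\|z\|_F^2-\tau\|\Delta\|_F^2.$$

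**Proof.** We use the following rule. If $e^{\varphi(t)}$ is an integral of $e^{g(t)}$ that may be differentiated twice under the integral sign, then

$$\varphi'(0)=\operatorname{Av}g'(0),\qquad\varphi''(0)=\operatorname{Av}g''(0)+\operatorname{Var}g'(0)\ge\operatorname{Av}g''(0). \tag{9}$$

The average is taken under the normalized weight $e^{g(0)}$.

*Case 1: $k<8n$.* Take $\lambda_0=0$ and
$$\ell(z,ww')=\log\int\exp\Big\{-\tfrac12\|wOV^{-1/2}\|_F^2-\tfrac12\|z-wOB\|_F^2\Big\}\,dO,$$
where $w$ is $n\times k$ and $dO$ is Haar measure. The average in (9) is conditional expectation given $(E,K)$, with
$$g(t)=-\tfrac12\|(I+t\Delta)G\|_F^2-\tfrac12\|U+tz-t\Delta\mu\|_F^2.$$
Thus (b) holds with $\tau=\mathbb E(\|G\|^2+\|U\|^2+2\|\mu\|^2\mid E,K)$.

For (a), take a maximal square submatrix of $G$. The distance from one of its rows to the span of the others is the modulus of a standard normal variable. Hence the least singular value of $G$ is at least $n^{-3}$ with probability at least $1-c/n$. By (F1), the positive eigenvalues of $K$ lie in $[n^{-6}s_k,\ cns_1]$ with probability at least $1-c/n$.

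*Case 2: $k\ge8n$.* Transforming all columns by $I+t\Delta$ would now give $\tau$ of order $k$. We transform only the leading columns in this way, and spread the remaining change over all columns.

Split the columns into consecutive batches $b=1,\dots,N$ of size $k_b=4n$, except that the last has size in $[4n,8n)$. Let $G_b$, $W_b$, $V_b$ and $B_b$ be the corresponding parts, and put $K_b=W_bW_b'$ and $\mu_b=W_bB_b$. With $t_b$ the least variance in batch $b$, define
$$\theta_b=\frac{t_b^2}{\sum_{j}t_{j}^2},\qquad\omega=n\Big(\sum_bt_b^2\Big)^{1/2}.$$
The variances outside batch 1 are at most $t_1$, and their squares sum to at most $8n\sum_bt_b^2$.

Put $\lambda_0=\sum_{a>4n}s_a-c_1\omega$ with $c_1$ a large constant, and $H=\sum_{b\ge2}K_b-\lambda_0I$. By (F2), $H=\mathcal O(\omega)$, and $\omega I\preceq H\preceq c\omega I$ with probability at least $1-2e^{-n}$. Since $\tilde K=K_1+H$ and $\omega\ge ns_{4n}$, part (a) follows from (F1).

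Let $\ell(z,\tilde K)$ be the log density of $(E,\tilde K)$. With $e_b=k_b-n-1$, the density of $(E,K_1,\dots,K_N)$ is proportional to
$$\pi=\prod_b(\det K_b)^{e_b/2}\int\exp\Big\{-\tfrac12\sum_b\|w_bO_bV_b^{-1/2}\|_F^2-\tfrac12\Big\|z-\sum_bw_bO_bB_b\Big\|_F^2\Big\}\prod_bdO_b,$$
where $w_b$ is any $n\times k_b$ matrix with $w_bw_b'=K_b$. Extended by zero, $\pi$ is $C^2$. Indeed, with $w_b=(K_b^{1/2},0)$, two derivatives cost at most two inverse powers of the least eigenvalues, while $e_b/2>2$.

Let $T=I+t\Delta$ and $D_t=THT'-H$. Define
$$K_1(t)=TK_1T'+\theta_1D_t,\qquad K_b(t)=K_b+\theta_bD_t\quad(b\ge2).$$
These matrices sum to $T\tilde KT'+\lambda_0I$. The map $(K_b)_{b\ge2}\mapsto(K_b(t))_{b\ge2}$ is affine. Its determinant $j(t)$ equals that of $\mathrm{Id}+(1-\theta_1)(T\otimes T-\mathrm{Id})$ on symmetric matrices, so
$$|(\log j)'(0)|\le(n+1)\|\Delta\|_*,\qquad|(\log j)''(0)|\le cn\|\Delta\|_F^2.$$
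Changing variables, with $K_1=K-\sum_{b\ge2}K_b$, gives
$$e^{\varphi(t)}\propto j(t)\int\pi\big(E+tz,K_1(t),\dots,K_N(t)\big)\,dK_2\cdots dK_N.$$
The integrand is $C^2$ and has compact support, uniformly for small $t$. The same integral with the $K_b$, $b\ge2$, held fixed shows that $f$ is $C^2$.

At positive definite $K_1,\dots,K_N$ and for small $t$, we have $K_b(t)=T_bK_bT_b'$, where
$$T_1=T\big(I+\theta_1T^{-1}D_tT'^{-1}K_1^{-1}\big)^{1/2},\qquad T_b=\big(I+\theta_bD_tK_b^{-1}\big)^{1/2}\quad(b\ge2).$$
The roots are given by the binomial series. Apply (9) to the last integral, and then to the integral over the $O_b$ with $w_b$ replaced by $T_bw_b$. This shows that (9) holds for $\varphi-\log j$, with conditional expectation given $(E,K)$ as the average, and with
$$g(t)=\sum_bg_b(t)-\tfrac12\Big\|E+tz-\sum_bT_b\mu_b\Big\|_F^2,\qquad g_b(t)=e_b\log\det T_b-\tfrac12\|T_bG_b\|_F^2.$$

It remains to bound the derivatives of $g$ at $t=0$, which we denote by dots. Put $x_b=\theta_b\|H\|\,\|K_b^{-1}\|$ for $b\ge2$, and $x_1=1+\theta_1\|H\|\,\|K_1^{-1}\|$. Since $K_b\succeq t_bG_bG_b'$, (F1) gives $x_b=\mathcal O(\theta_b^{1/2})$ for $b\ge2$, and $x_1=\mathcal O(1)$. Thus $\sum_bx_b^2=\mathcal O(1)$.

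We have $\dot D=\Delta H+H\Delta'$ and $\ddot D=2\Delta H\Delta'$. For $b\ge2$,
$$\dot T_b=\tfrac12\theta_b\dot DK_b^{-1},\qquad\ddot T_b=\tfrac12\theta_b\ddot DK_b^{-1}-\dot T_b^2.$$
Using the product rule for $b=1$, we find that, for every $b$,

$$\|\dot T_b\|_*\le x_b\|\Delta\|_*,\quad\|\dot T_b\|_F\le x_b\|\Delta\|_F,\quad\|\ddot T_b\|_*\le c(x_b+x_b^2)\|\Delta\|_F^2. \tag{10}$$

The last term of $g$ has first and second derivatives
$$-\langle U,z\rangle+\Big\langle U,\sum_b\dot T_b\mu_b\Big\rangle,\qquad-\Big\|z-\sum_b\dot T_b\mu_b\Big\|_F^2+\Big\langle U,\sum_b\ddot T_b\mu_b\Big\rangle.$$
Both $\|U\|^2$ and $\sum_b\|\mu_b\|^2$ are $\mathcal O(n)$. By (10) and the Cauchy–Schwarz inequality, these derivatives obey bounds of the form in (b), with $U$ in place of $\hat U$ and a coefficient $\mathcal O(n)$.

With $N_b=e_bI-G_bG_b'=\mathcal O(n)$, the other terms satisfy
$$\dot g_b=\langle N_b,\dot T_b\rangle,\qquad\ddot g_b=\langle N_b,\ddot T_b\rangle-e_b\operatorname{tr}\dot T_b^2-\|\dot T_bG_b\|_F^2.$$
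By (10), the term $b=1$ and all terms quadratic in some $\dot T_b$ have total coefficient $\mathcal O(n)$. What is left of the two derivatives is $\langle\Gamma_0,\dot D\rangle$ and $\langle\Gamma_0,\ddot D\rangle$, where
$$\Gamma_0=\sum_{b\ge2}\Gamma_b,\qquad\Gamma_b=\tfrac14\theta_b(N_bK_b^{-1}+K_b^{-1}N_b)=\mathcal O(\theta_b^{1/2}n/\omega).$$

The $\Gamma_b$ are independent, and their laws are invariant under orthogonal conjugation. They have mean zero, because Gaussian integration by parts for the vector field $K_b^{-1}G_b$ gives $\mathbb E\operatorname{tr}(K_b^{-1}G_bG_b')=e_b\,\mathbb E\operatorname{tr}K_b^{-1}$.

Given the eigenvalues of $\Gamma_b$, the variable $v'\Gamma_bv-\operatorname{tr}\Gamma_b/n$ is centered and sub-Gaussian with variance proxy $c\|\Gamma_b\|^2/n$, for each unit vector $v$. Take a union bound over a $1/4$-net of size $9^n$, and use that the traces are independent and centered. This gives
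$$\mathbb E\|\Gamma_0\|^2\le c\sum_b\mathbb E\|\Gamma_b\|^2\le cn^2/\omega^2.$$
Hence $\mathbb E(\|\Gamma_0\|\,\|H\|)\le cn$. Let $\tau$ be the conditional expectation, given $(E,K)$, of the sum of all the coefficients found above. □

**Lemma 4.3.** $\ \mathbb E\|(I-P)\hat U\|_F^2\le cn\big(M^{-1/2}+M^{3/2}\Lambda/\sqrt n\big)$.

**Proof.** Let $E_l$ and $\hat U_l$ be the coordinates of $E$ and $\hat U$ in the $l$th group of eigenvectors. A group inside the null space of $K$ contributes nothing, since $\hat U_l=E_l$ there.

Call any other group *good* if the event of Lemma 4.2(a) occurs, the group's eigenvalues for $\tilde K$ lie in one dyadic interval, and
$$\|E_l\|\le M,\qquad\|\hat U_l\|\le M,\qquad E_l'E_l\succeq MI/2.$$
By Markov's inequality and Lemmas 3.2 and 4.2(a), the expected number of groups that are not good is at most $c(n/M^2+\Lambda)$. Jensen's inequality gives $\mathbb E\|\hat U_l\|_F^4\le cM^2$. By the Cauchy–Schwarz inequality, these groups contribute at most $c\{(n/M^2+\Lambda)nM\}^{1/2}$, which is within the stated bound.

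Now fix a dyadic interval $[\lambda,2\lambda)$. Write $\lambda T_0$ for the restriction of $\tilde K$ to the corresponding spectral subspace, and $y$ for the component of $E$ in it. Let $h_0(z,T)$ be the value of $\ell$ when these two components are replaced by $\lambda T$ and $z$, all others being unchanged. This function is invariant under rotations of the subspace.

Replacing $T_0$ by $T_0+tN$ is the congruence by $(I+tNT_0^{-1})^{1/2}$. The first two derivatives of this matrix at $t=0$ are $\frac12NT_0^{-1}$ and $-\frac14(NT_0^{-1})^2$. Lemma 4.2(b) therefore shows that
$$h(z,T)=h_0(z,T)+\|z\|_F^2+\tfrac14\tau\operatorname{tr}T^2$$
has a non-negative Hessian at $(y,T_0)$. Its gradient there satisfies $\|\Gamma\|\le2\tau$ and $b_l=2E_l-\hat U_l$.

Apply Lemma 4.1 to the good groups, with $\phi=3M^2$, and sum over the dyadic intervals:
$$\sum_{l\ \mathrm{good}}\|\hat U_lE_l'-E_l\hat U_l'\|\le c\Lambda(M\sqrt\tau+M^2).$$

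Let $Q_l$ be the projection, within group $l$, orthogonal to the columns of $E_l$. Then $Q_l\hat U_lE_l'=Q_l(\hat U_lE_l'-E_l\hat U_l')$. For a good group this gives
$$\|Q_l\hat U_l\|_F^2\le qM\,\|Q_l\hat U_l\|\le q\sqrt{2M}\,\|\hat U_lE_l'-E_l\hat U_l'\|.$$
Sum over $l$, and use $\mathbb E\tau\le cn$ and $M\le\sqrt n$. □

We can now prove the oracle inequality. Its statement does not need the normalization $\Omega=I$.

**Theorem 4.4.** *Assume (N). There is a constant $c$, depending only on $m$, $q$ and $\nu$, such that for all $n\ge c$, all $p$, all $\Sigma$ with $\nu(\Sigma)\le\nu$ and all $1\le M\le\sqrt n$,*
$$\mathcal R(\tilde\gamma;\Sigma)\le\Big\{1+c\Big(M^{-1/3}+\frac{M^{3/2}\log(n\kappa(\Sigma))}{\sqrt n}\Big)\Big\}\,\mathcal R^*(\Sigma).$$

**Proof.** Take $X=A$, $\Omega=I$ and $\|C\|_F=\|D\|_F=1$, so that $\mathcal R^*\ge\mathcal R_0=1$. Put $\psi=\mathbb E\operatorname{tr}(D\Psi D')$. By Lemma 2.1 and Theorem 3.3(a), $\mathcal R(\tilde\gamma;\Sigma)\le\psi+c\eta$.

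For the lower bound we use the van Trees argument (Gill and Levit [6]) with a weight that depends on the data. Let the rotation in (2) be uniform, and let $\Theta$ have independent $\mathcal N(0,t^2)$ entries. The gradient in $\Theta$ of the log posterior density is $\sigma=A'\hat U-\Theta/t^2$.

Let $\delta$ be any estimator with finite Bayes risk. Both $\delta$ and $\hat\Psi$ are statistics, so integration by parts in $\Theta$ gives
$$\mathbb E\langle\delta-\gamma,\ C\sigma\hat\Psi D'\rangle=\mathbb E\operatorname{tr}(D\hat\Psi D').$$
Use $\|x\|_F^2\ge2\langle x,y\rangle-\|y\|_F^2$ and let $t\to\infty$. The law of $(\hat U,\hat\Psi)$ depends on neither $\Theta$ nor the rotation, and so
$$\mathcal R^*(\Sigma)\ge2\,\mathbb E\operatorname{tr}(D\hat\Psi D')-\mathbb E\|CA'\hat U\hat\Psi D'\|_F^2.$$

Jensen's inequality gives $A'\hat U=\mathcal O(1)$. By Lemma 3.1, we may replace $\hat\Psi$ by $\Psi$ at a cost of $c\eta$. The law of $\hat U\Psi$ is invariant under rotation on the left. Hence

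$$\mathcal R^*(\Sigma)\ge2\psi-n^{-1}\mathbb E\|\hat U\Psi D'\|_F^2-c\eta. \tag{11}$$

The matrices $P$ and $\Psi$ are functions of $(E,K)$ and of the independent randomization of the eigenbasis. By Jensen's inequality and Lemma 3.2,
$$n^{-1}\mathbb E\|P\hat U\Psi D'\|_F^2\le n^{-1}\mathbb E\|PU\Psi D'\|_F^2\le\psi+c\eta.$$
Also $\|\Psi\|\le2\|S\|$, which is $\mathcal O(1)$ and is at most $c$ outside an event of probability $e^{-n}$. Lemma 4.3 then gives
$$n^{-1}\mathbb E\|(I-P)\hat U\Psi D'\|_F^2\le c\big(\eta+M^{3/2}\Lambda/\sqrt n\big).$$
Substituting in (11), we obtain $\mathcal R^*(\Sigma)\ge\psi-c(\eta+M^{3/2}\Lambda/\sqrt n)$. □

For a sequence $\kappa_n\ge1$, let
$$\mathcal S_n=\{\Sigma:\ \nu(\Sigma)\le\nu,\ \kappa(\Sigma)\le\kappa_n\}.$$

**Corollary 4.5.** *Suppose that $x_n=\log(n\kappa_n)/\sqrt n\le1$, and take $M=\lceil x_n^{-1/2}\rceil$. Then $\mathcal R(\tilde\gamma;\Sigma)\le(1+cx_n^{1/6})\mathcal R^*(\Sigma)$ on $\mathcal S_n$, for every $p$. In particular, $\tilde\gamma$ is minimax up to this factor simultaneously over all subsets of $\mathcal S_n$ that are invariant under the rotations in (2).*

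## 5. The limit of adaptation

When neighboring eigenvalues of $V$ differ by a relative amount well above $n^{-1/2}$, the oracle can match individual sample eigenvectors to population eigenvectors. It can then give each of them its own correct weight, which cannot be learned from a single residual.

The next lemma provides the matching. Its proof uses Wegner's [23] spectral averaging and a relative perturbation bound of the kind found in Demmel and Veselić [3].

**Lemma 5.1.** *Fix $a>0$. Let $\zeta>0$ be small, and let $\epsilon>0$ be small in terms of $a$ and $\zeta$. Put $r=\lfloor\epsilon n\rfloor$. Let $\vartheta_1,\dots,\vartheta_r$ be independent and uniform on $[0,a\sqrt n/2]$. Independently, let $G$ be an $n\times r$ standard normal matrix with columns $g_j$. Let $u_1,u_2,\dots$ be the unit eigenvectors, in decreasing order of eigenvalue, of*
$$\sum_je^{\vartheta_j}g_jg_j'+K_0,\qquad K_0\succeq0,\quad\mathbb E\operatorname{tr}K_0\to0.$$
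*There are indices $j(1),\dots,j(r)$, depending only on $\vartheta$, such that for large $n$,*
$$\mathbb E\sum_{i\le r}(u_i'g_{j(i)})^2/n\ge(1-7\zeta)r.$$

**Proof.** Let $W$ have columns $e^{\vartheta_j/2}g_j$. Let $(\lambda_i,v_i)$ be the ordered eigenpairs of $N=W'W$, and put $\ell_i=\log\lambda_i$ and $d=1/(\zeta\sqrt n)$. By (F1), the event
$$\mathcal G=\{(1-\zeta)nI\preceq G'G\preceq(1+\zeta)nI\}$$
has probability tending to one. On this event,

$$e^{\vartheta_j}v_{ij}^2/\lambda_i\le e^{\vartheta_j}(N^{-1})_{jj}=((G'G)^{-1})_{jj}\le\frac1{(1-\zeta)n}. \tag{12}$$

Let $\mathcal A_{ij}$ be the event that $\mathcal G$ occurs, $v_{ij}^2\ge1-\zeta$, and $|\ell_i-\ell_{i'}|\ge d$ for all $i'\ne i$.

*Step 1: most coordinate vectors are close to an isolated eigenvector.* Fix $j$. Delete column $j$ from $W$, and let $e^{m_b}$ be the squared singular values of what remains. Let $x_b$ be the inner products of $g_j$ with the corresponding left singular vectors. These are standard normal. The eigenvector equation, (12) and the inequality $|e^x-e^y|\ge e^{(x+y)/2}|x-y|$ give, on $\mathcal G$,

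$$1-v_{ij}^2=v_{ij}^2e^{\vartheta_j}\sum_b\frac{e^{m_b}x_b^2}{(\lambda_i-e^{m_b})^2}\le\frac2n\Upsilon(\ell_i),\qquad\Upsilon(\ell)=\sum_b\frac{x_b^2}{(\ell-m_b)^2}. \tag{13}$$

Let $\mathcal B$ be the set of $\ell$ that are within $d$ of some $m_b$ or satisfy $\Upsilon(\ell)>\zeta n/2$. Outside these neighborhoods, the integral of $\Upsilon$ is at most $2\sum x_b^2/d$. Thus the Lebesgue measure of $\mathcal B$ satisfies $\mathbb E|\mathcal B|\le(2/\zeta+4)r/\sqrt n$.

The set $\mathcal B$ does not depend on $\vartheta_j$. We have $\partial\ell_i/\partial\vartheta_j=v_{ij}^2$. By interlacing, as $\vartheta_j$ varies, the different $\ell_i$ range over intervals with disjoint interiors. Integrating over $\vartheta_j$ therefore gives
$$\mathbb E\sum_iv_{ij}^2\,1\{\ell_i\in\mathcal B\}\le\frac{\mathbb E|\mathcal B|}{a\sqrt n/2}\le\zeta$$
for small $\epsilon$.

Since $\sum_iv_{ij}^2=1$, some $\ell_i$ lies outside $\mathcal B$ with probability at least $1-\zeta$. On $\mathcal G$, (13) and interlacing show that $\mathcal A_{ij}$ occurs for this $i$. Hence $\sum_{i,j}\mathbb P(\mathcal A_{ij})\ge(1-2\zeta)r$ for large $n$.

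*Step 2: the matching is nearly deterministic.* Fix $\vartheta$ and $i$, and regard the $\mathcal A_{ij}$ as sets of matrices $G$. Let $G\in\mathcal A_{ij}$ and $\|G^*-G\|_F\le\rho:=1/(100\zeta)$. Stars denote quantities computed from $G^*$.

For large $n$ we have $N^*=N^{1/2}(I+\Delta)N^{1/2}$ with $\|\Delta\|\le3\rho/\sqrt n=0.03d$. In particular, $|\ell_i^*-\ell_i|\le d/2$. The eigenvector equation for $N^*$ gives
$$\sum_{i'}\frac{(\lambda_{i'}-\lambda_i^*)^2}{\lambda_{i'}\lambda_i^*}\langle v_{i'},v_i^*\rangle^2=\frac{\|\Delta N^{1/2}v_i^*\|^2}{\lambda_i^*}\le2\|\Delta\|^2.$$
For $i'\ne i$, the fraction on the left is at least $d^2/4$. Thus $\langle v_i,v_i^*\rangle^2\ge0.99$, and $G^*$ belongs to no $\mathcal A_{ij'}$ with $j'\ne j$. So these sets are at distance at least $\rho$ from one another.

By Gaussian concentration, of any two sets at distance at least $\rho$, one has probability at most $\b$, where we write $\beta=e^{-\rho^2/8}$ for this bound. Let $\mathcal A_{i,j(i)}$ be the most probable of the sets. If its probability exceeds $\beta$, the others have total probability at most $\beta$. Otherwise, either the total is at most $\beta$, or some union of the sets has probability in $(\beta,2\beta]$ and the rest have probability at most $\beta$.

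In all cases, the sets other than $\mathcal A_{i,j(i)}$ have total probability at most $3\beta$, which is at most $\zeta$ for small $\zeta$. Consequently, $\sum_i\mathbb P(\mathcal A_{i,j(i)})\ge(1-3\zeta)r$.

*Step 3.* If $K_0=0$, then on $\mathcal A_{ij}$, (12) gives
$$(u_i'g_j)^2/n=\lambda_iv_{ij}^2/(ne^{\vartheta_j})\ge(1-\zeta)^3.$$
On this event $\lambda_i\ge(1-\zeta)n$, so its distance from the other eigenvalues of $WW'$ is at least $\sqrt n$. When $\|K_0\|\le1$, the Weyl and Davis–Kahan inequalities show that adding $K_0$ changes $u_i$ by $O(n^{-1/2})$. Since $(1-3\zeta)(1-\zeta)^3\ge1-6\zeta$, the lemma follows. □

**Theorem 5.2.** *Assume (N), and fix $m$, $q$ and $\nu>1$. For arbitrary sequences $p_n>q$ and $\kappa_n\ge1$,*
$$\inf_\delta\ \sup_{\Sigma\in\mathcal S_n}\frac{\mathcal R(\delta;\Sigma)}{\mathcal R^*(\Sigma)}\to1\qquad\text{if and only if}\qquad\min\Big(\frac{p_n}{n},\ \frac{\log\kappa_n}{\sqrt n}\Big)\to0.$$

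**Proof.** The quantity on the left is at least one, because $\mathcal S_n$ is invariant under the rotations in (2). If the minimum tends to zero, use for each $n$ either the two-stage estimator or the estimator of Corollary 4.5, according to which term is smaller. The former has risk $\mathcal R_0(n-m-1)/(n-m-k-1)$ by [8, 20].

For the converse, pass to a subsequence on which $k\ge an$ and $\log\kappa_n\ge a\sqrt n$ for some $a>0$. Take $X=A$ and $\|C\|_F=\|D\|_F=1$. After an orthogonal transformation of the columns of $Y_1$ and $\Theta$, we may assume that $D'D$ is diagonal. The loss is then a weighted sum over columns.

*The prior.* Let $\zeta$, $\epsilon<a$, $r$, $\vartheta$ and $G$ be as in Lemma 5.1. Let $r$ columns of $W$ be $e^{\vartheta_j/2}g_j$. Among the remaining columns, give at most $8n$ the variance $n^{-3}$, and give any further ones variances summing to at most $n^{-3}$, so that $s_{\min(k,8n)}\ge n^{-3}$. Their contribution $K_0$ to $K$ satisfies $\mathbb E\operatorname{tr}K_0\to0$.

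In (3), take $\Omega=I$ and $\mu=Gb/\sqrt n$, where $b$ is an independent $r\times q$ standard normal matrix. This defines a random $\Sigma$ with
$$\kappa(\Sigma)\le n^3e^{a\sqrt n/2},\qquad\nu(\Sigma)=1+\|b\|^2/n.$$
For small $\epsilon$, it belongs to $\mathcal S_n$ with probability tending to one.

*An arbitrary estimator.* Given $\vartheta$, $W$ and $\Theta$, the columns of $Y_1$ are independent and normal with covariance $I+GG'/n$. Give $\Theta$ independent $\mathcal N(0,t^2)$ entries. Its posterior given $(\vartheta,Y)$ is normal with independent columns. As $t\to\infty$, their covariance tends to $(A'(I+GG'/n)^{-1}A)^{-1}$.

By (F1) and (F3), with probability tending to one,
$$A'(I+GG'/n)^{-1}A\preceq\{1-\epsilon(1-\zeta)/2\}I.$$
Apply Anderson's lemma to the bounded loss $\min(\|\delta-\gamma\|_F^2,x)$, for which the event $\Sigma\notin\mathcal S_n$ is negligible. Letting $t$, $n$ and $x$ tend to infinity in that order, we obtain

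$$\liminf_n\ \inf_\delta\ \mathbb E\big[\mathcal R(\delta;\Sigma)\,1\{\Sigma\in\mathcal S_n\}\big]\ge1+\epsilon(1-\zeta)/2. \tag{14}$$

*The oracle.* Treat each column $y$ of $Y_1$ separately, and let $b$, $\mu$ and $e$ now denote the corresponding columns of $b$, $\mu$ and $E$. Put
$$f(x)=\frac1{1+x^2},\qquad f_i=f(b_{j(i)}),\qquad F=I-\sum_{i\le r}(1-f_i)u_iu_i'.$$
Estimate the corresponding column of $\Theta$ by $(A'FA)^{-1}A'Fy$. For fixed $(\vartheta,b)$, this estimator is a function of $(Y_1,K)$ whose error does not depend on $\Theta$. Its risk is therefore constant over the rotations in (2), and it bounds $\mathcal R^*(\Sigma)$ from above.

Let $\bar f=\sum_i(1-f_i)/n\le\epsilon$. By (F3), $A'FA=(1-\bar f)I+\mathcal O(n^{-1/2})$. Its inverse is $\mathcal O(1)$, since $F$ dominates a uniformly oriented projection of rank at least $n/2$. Hence the error covariance, averaged over the prior, is $(v+o(1))I_m$, where
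$$v=\mathbb E\frac{\|Fe\|^2}{n(1-\bar f)^2}\le1+\frac{1}{n(1-\epsilon)^2}\,\mathbb E\Big[\sum_i(1-f_i)^2+\|F\mu\|^2\Big].$$
Here we integrated over $U$ and used $\operatorname{tr}F^2/n=1-2\bar f+\sum_i(1-f_i)^2/n$.

Now $\|F\mu\|^2=\|\mu\|^2-\sum_i(1-f_i^2)(u_i'\mu)^2$ and $\mathbb E\|\mu\|^2=r$. The vector $b$ is independent of $(\vartheta,W)$. Writing $\chi$ for a standard normal variable, we have
$$\mathbb E_b\big[(1-f_i^2)(u_i'\mu)^2\big]\ge\mathbb E\big[(1-f(\chi)^2)\chi^2\big]\,(u_i'g_{j(i)})^2/n.$$
Lemma 5.1 now gives

$$\limsup_n\ \mathbb E\,\mathcal R^*(\Sigma)\le1+\frac{\epsilon(\alpha+7\zeta)}{(1-\epsilon)^2}, \tag{15}$$

where
$$\alpha=\mathbb E\big[(1-f(\chi))^2+f(\chi)^2\chi^2\big]=\mathbb E\frac{\chi^2}{1+\chi^2}<\frac12$$
by strict concavity. For small $\zeta$ and $\epsilon$, the bound in (15) is strictly below that in (14). The ratio in the theorem therefore stays bounded away from one along the subsequence. □

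*Remark 5.3.* Suppose that $\log p_n=o(\sqrt n)$. Then Theorem 5.2 also holds with the ordinary condition number of $\Sigma$ in place of $\kappa(\Sigma)$. In the construction, normalize $Z'Z=I$ and give all remaining columns the variance $1/(kn^2)$.

*Remark 5.4.* The efficiency results require normal errors and bounded $\nu(\Sigma)$. Under (S) we claim only Lemma 2.1 and Theorem 3.3(a). The threshold $\sqrt n$ is sharp, but we do not claim that the exponent $1/6$ is.

We close with the design of Potthoff and Roy [19], observed on an arbitrarily fine grid.

*Example 5.5.* Let $m$ groups of subjects be measured at the times $t_j=1+j/p$, $j=1,\dots,p$, with mean curves that are polynomials of degree at most $q-1$. Let $\Sigma_0=(\min(t_i,t_j))$ be the covariance of Brownian motion. Assume normal errors, and suppose only that $c_1\Sigma_0\preceq\Sigma\preceq c_2\Sigma_0$ for positive constants $c_1$ and $c_2$. Constants below may depend on these two. The condition number of $\Sigma$ is of order $p^2$.

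Since $\|\Sigma\|\le cp$ and $Z'Z\succeq(p/c)I$, we have $\Omega_1\preceq cI$. If $f$ is the polynomial with coefficient vector $d$, then
$$d'Z'\Sigma_0^{-1}Zd\le f(1)^2+\int_1^2f'(t)^2\,dt.$$
Thus $\Omega\succeq I/c$, and $\nu(\Sigma)$ is bounded. The $j$th largest eigenvalue of $\Sigma_0$ is at least $p/(\pi j)^2$, so interlacing gives $\kappa(\Sigma)\le cn^2$ for every $p$.

With $M=\lceil n^{1/4}\rceil$, Theorem 4.4 yields
$$\mathcal R(\tilde\gamma;\Sigma)\le(1+cn^{-1/12})\,\mathcal R^*(\Sigma),$$
uniformly in $\Sigma$ and in the number of time points. Theorem 3.3(b) supplies an asymptotic chi-square test of $C\Theta D'=0$, such as the hypothesis that the growth curves are parallel.
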